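\documentclass[12pt]{article}
\usepackage[a4paper, total={6in, 9in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\su}{\mathfrak{su}}
\newcommand{\la}{\lessapprox}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{\LARGE \bf A Necessary and Sufficient Condition for Uniform Ensemble Controllability of $n$-level Quantum Systems with Drift}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a family of closed $n$-level quantum systems with drift, driven by a common control and depending continuously on a parameter in a compact metric space. We prove that every null-homotopic continuous target in $\mathrm{SU}(n)$ can be approximated, uniformly in the parameter, if and only if each member and each pair of members is controllable. No other targets can be approximated, and on a contractible parameter set every continuous target is null-homotopic. There is no restriction on the number of parameters or on the spectrum of the drift. The set of control values is only required not to lie in an affine hyperplane, so the controls may be arbitrarily weak. The proof reverses the drift uniformly over the ensemble, by means of a pulse sequence whose side effects can be cancelled by corrections inserted into that same sequence.
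\end{abstract}

\section{INTRODUCTION}

This paper concerns a family of $n$-level quantum systems, $n\ge2$, that share one control:
\begin{equation}\label{eq:system}
i\dot X(\theta,t)=\Bigl(H_0(\theta)+\sum_{j=1}^p u_j(t)H_j(\theta)\Bigr)X(\theta,t),\qquad X(\theta,0)=\I .
\end{equation}
The parameter $\theta$ belongs to a compact metric space $\Theta$. The matrices $H_j(\theta)$ are Hermitian, traceless and continuous in $\theta$. The control is piecewise constant, with values in a set $\mathcal U\subset\R^p$ that is not contained in an affine hyperplane. We ask for which families a single control can bring $X(\theta,T)$ close to a prescribed $F(\theta)\in\mathrm{SU}(n)$, uniformly in $\theta$.

For finite $\Theta$ the answer is the Lie rank condition \cite{JS}, which can be checked on pairs of members \cite{Dirr,BST}. For a continuum, Lie brackets and polynomial approximation give controllability when the drift is absent or can be reversed by strong pulses \cite{LK,BCR,ABS,Chen}. Explicit controls can then be obtained by Fourier synthesis \cite{PK}. Liang and Cheng \cite{LC} give such a design, with error estimates, for
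\[
i\dot X=\omega\bigl(u\sigma_x+v\sigma_y\bigr)X,\qquad \omega\in[a,b],
\]
and they name drift, $n$ levels and several parameters as directions for further work. With a drift and bounded controls, adiabatic and rotating wave approximations yield uniform population transfers under assumptions on the spectrum and the couplings \cite{LSR,AuBS,RABS,LBS}.

The difficulty in general is to run the drift backwards. For finitely many systems one simply waits, because a compact group is recurrent. The group $C(\Theta,\mathrm{SU}(n))$ has no such property. Refocusing sequences also meet an obstruction. For fixed $c_1,\dots,c_L\in\mathrm{SU}(2)$, the map $z\mapsto zc_L\cdots zc_1$ of $\mathrm{SU}(2)=S^3$ has degree $L$. So even ideal parameter-independent pulses cannot refocus an evolution $z(\theta)$ that covers the group, as it may with three parameters.

We show that the finite criterion nevertheless holds for every compact ensemble: if single members and pairs are controllable, then homotopy is the only restriction on the target. To our knowledge, no necessary and sufficient condition was known in this generality. The proof has three stages.
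\begin{enumerate}
\item Controllability of pairs lets us apply an arbitrary correction on a small set of parameters. This has a side effect on the other parameters, but the side effect does not depend on the correction.
\item We arrange a sequence with room for $mN$ corrections whose total side effect has the form $g^N$, where $g$ varies with $\theta$ at a rate of only about $\sqrt m$.
\item For large $N$, the map $g^{-N}$ can be synthesized from about $m^{11/12}N$ corrections. The sequence can therefore cancel its own side effect.
\end{enumerate}

Several tools are borrowed. Fourier synthesis by conjugation comes from \cite{PK,LC}. The local construction of inverses follows the inverse-free Solovay--Kitaev algorithms of \cite{SCHL,BG} and uses the Eulerian cycles of \cite{VK03}. The bound $\sqrt m$ is the random decoupling of \cite{VK05}. Nested commutators are used as in the construction of almost laws \cite{Thom}; see \cite{Pos} for positive words. Our way of shortening a homotopy draws on \cite{CS} and on the averaging argument of \cite{FF}.

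Section~\ref{sec:main} states and proves the theorem. Section~\ref{sec:ex} applies it to three families of systems.

\section{MAIN RESULT}\label{sec:main}

Put $G=\mathrm{SU}(n)$ and $\g=\su(n)$, and let $\|\cdot\|$ be the operator norm, or its supremum for a map. We first rewrite \eqref{eq:system} as a switched system. Fix affinely independent $u^0,\dots,u^p\in\mathcal U$ and set
\[
A_j=-i\Bigl(H_0+\sum_k u^j_kH_k\Bigr),\qquad j=0,\dots,p.
\]
These maps span the same space as $iH_0,\dots,iH_p$. A \emph{positive word} of length $L$ is a product of $L$ factors $e^{tA_j}$ with $0\le t\le1$. It is the propagator of an admissible control of duration at most $L$.

Call $F\in C(\Theta,G)$ \emph{approximately reachable} if for every $\epsilon>0$ there are a time $T$ and a control with $\|X(\cdot,T)-F\|<\epsilon$.

\begin{theorem}[Main result]\label{thm:main}
Under the assumptions stated after \eqref{eq:system}, the following are equivalent.
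\begin{enumerate}
\item[(i)] Every null-homotopic $F\in C(\Theta,G)$ is approximately reachable.
\item[(ii)] For every $\theta$, the matrices $iH_j(\theta)$, $0\le j\le p$, generate the Lie algebra $\g$. For all $\theta\ne\theta'$, the pairs $(iH_j(\theta),iH_j(\theta'))$ generate $\g\oplus\g$.
\end{enumerate}
If they hold, the control values $u^0,\dots,u^p$ suffice. Moreover, the reversed drift $F=e^{iH_0}$ is then reached with error $\epsilon$ in time $\mathcal O(\epsilon^{-\nu})$, for every $\nu>0$.
\end{theorem}

\begin{remark}
Every propagator is null-homotopic, and uniformly close maps are homotopic. Under (ii), the approximately reachable targets are therefore exactly the null-homotopic ones. If $\Theta$ is contractible, these are all continuous targets.
\end{remark}

\begin{remark}\label{rem:goursat}
Suppose that every member generates $\g$. By Goursat's lemma, the condition on $\theta,\theta'$ fails exactly when an automorphism of $\g$ maps $iH_j(\theta)$ to $iH_j(\theta')$ for all $j$. The automorphisms are $A\mapsto VAV^{-1}$ and $A\mapsto V\bar AV^{-1}$, with $V\in G$.
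\end{remark}

All the lemmas below assume (ii). We begin by replacing the parameter set with a smooth model. Identify $\g^{p+1}$ with $\R^d$, and let $\Omega\subset\R^d$ be the open set of generating tuples. The compact group $\mathrm{Aut}(\g)$ acts freely on $\Omega$, so the quotient map $\pi$ is a smooth principal bundle. With $A=(A_0,\dots,A_p)$, condition (ii) makes $\pi\circ A$ injective. Thus $A(\Theta)$ is the image of a continuous section over a compact set. Extend this section to a neighborhood and approximate it by a smooth section $\varsigma$. Then $\varsigma\pi A(\theta)=\Ad_{V(\theta)}A(\theta)$ for a continuous $V:\Theta\to G$ close to $\I$.

Conjugating the system and the target by $V$ changes neither errors nor homotopy classes. We may therefore assume that the parameter $x$ ranges over a compact set $K\subset\R^d$, that $A(x)=x$ near $K$, and that
\begin{equation}\label{eq:slice}
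x=\varsigma\pi(\Ad_Vx)\qquad\text{for all }x\in K,\ V\in G.
\end{equation}
After a cutoff away from $K$, we have $A_j\in C_c^\infty(\R^d,\g)$.

We fix a finite subgroup $\Gamma\subset G$ acting irreducibly on $\mathbb C^n$, for instance the one generated by multiples of the clock and shift matrices. For each $\gamma\in\Gamma$ we fix a logarithm $\log\gamma\in\g$. By Schur's lemma,
\begin{equation}\label{eq:twirl}
\sum_{\gamma\in\Gamma}\Ad_\gamma=0\quad\text{on }\g .
\end{equation}
With $e_{jk}$ the matrix units, put $P_j=e_{j,j+1}-e_{j+1,j}$, $Q_j=i(e_{j,j+1}+e_{j+1,j})$ and $\sigma=\frac i2(e_{11}-e_{22})$. Then
\begin{equation}\label{eq:rot}
\Ad(e^{y\sigma})P_1=\cos y\,P_1+\sin y\,Q_1,\qquad \Ad(e^{\pi P_1/2})\sigma=-\sigma .
\end{equation}

\subsection{Fourier synthesis}

Objects below may depend on a large integer $m$, which we take to be a twelfth power. Those called \emph{fixed} do not. We write $a\la b$ if $a\le m^{o(1)}b$. We write $Y\simeq Y'$ on a set if the supremum of $\|Y-Y'\|$ on that set is $\mathcal O(m^{-k})$ for every $k$. Estimates for a family are always uniform in its index. All lengths and times are bounded by a power of $m$. Errors add in a product of unitary matrices, so $\simeq$ is preserved by the products that we form.

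Let $\mathcal E$ be a fixed finite set of continuous maps from a compact set to $\g$. A \emph{letter} is a map $e^{tE}$ with $E\in\mathcal E$ and $-1\le t\le1$. A \emph{word} $w$ over $\mathcal E$ is a product of letters, and $|w|$ is their number. Let $c\ge1$.
\begin{itemize}
\item A $G$-valued map $Y$ has \emph{cost} $\la c$ if $Y\simeq w$ for a word with $|w|\la c$.
\item A $\g$-valued map $B$ has cost $\la c$ if $e^{tB}$ has cost $\la c$, uniformly for $|t|\le1$.
\end{itemize}
To prove such a bound, it suffices to achieve error $\mathcal O(m^{-k})$ with length $\mathcal O(m^\delta c)$ for all fixed $k$ and $\delta>0$. One then lets $k$ and $1/\delta$ grow slowly with $m$.

\begin{lemma}\label{lem:calc}
\begin{enumerate}
\item[(a)] If $Y$ and $B$ have cost $\la c$, so does $\Ad_YB$.
\item[(b)] If $B_1,\dots,B_J$ have cost $\la c$ and $\sum\|B_j\|\le\Lambda$, with $\Lambda\ge1$, then $\sum B_j$ has cost $\la J\Lambda c$.
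\item[(c)] Let $k$ be fixed, and let $B,C_1,\dots,C_k$ have norm $\la1$ and cost $\la c$. Suppose that the $C_j$ commute pointwise. Let $f$ lie in a fixed bounded subset of $C_c^\infty(\R^k)$ and satisfy $f(-\lambda)=\overline{f(\lambda)}$. Then $f(-i\ad C_1,\dots,-i\ad C_k)B$ has cost $\la c$. In particular, so does $[C_1,B]$ if $\|C_1\|=\mathcal O(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from $e^{t\Ad_YB}=Ye^{tB}Y^{-1}$.

For (b), recall Suzuki's formulas \cite{Suzuki,Trotter}. For each fixed $r$ and $0<\tau\Lambda\le1$, a product of $\mathcal O(J)$ factors $e^{a\tau B_j}$, with $|a|\le1$, equals $e^{\tau\sum B_j}+\mathcal O((\tau\Lambda)^{r+1})$. Use $\lceil\Lambda m^\delta\rceil$ steps and take $r$ large.

For (c), expand $f$ in a Fourier series on a centered cube of side $\la1$ that contains $\supp f$ and the joint spectrum in its interior. The coefficients $a_\xi$ are real, $\sum|a_\xi|=\mathcal O(1)$, and
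\[
f(-i\ad C_1,\dots,-i\ad C_k)B\simeq\sum_{|\xi|\le m^\delta}a_\xi\Ad\bigl(e^{\xi_1C_1}\cdots e^{\xi_kC_k}\bigr)B .
\]
There are $\la m^{k\delta}$ terms, each of cost $\la m^\delta c$. Apply (b) and recall that $\delta$ is arbitrary. For the bracket, take $f(\lambda)=i\lambda$ near the spectrum.
\end{proof}

Suppose now that the constant maps into $\g$ have cost $\la1$. By Burnside's theorem, $\ad\g$ generates the associative algebra $\mathrm{End}(\g)$. By Lemma~\ref{lem:calc}, a fixed endomorphism of $\g$ therefore preserves cost bounds for maps of norm $\la1$. We say that a real function $\phi$ with $\|\phi\|\la1$ has cost $\la c$ if $\phi S$ does for one, and hence every, fixed $S\in\g\setminus\{0\}$. A $\g$-valued map of norm $\la1$ has cost $\la c$ if and only if its coordinates do.

\begin{lemma}\label{lem:comp}
Suppose that constants have cost $\la1$. Let $k$ be fixed and let the real functions $\phi_1,\dots,\phi_k$ have norm $\la1$ and cost $\la c$. Then $f(\phi_1,\dots,\phi_k)$ has cost $\la c$, uniformly for $f$ in a fixed bounded subset of $C_c^\infty(\R^k,\R)$ or $C_c^\infty(\R^k,\g)$.
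\end{lemma}

\begin{proof}
It suffices to treat a real $f$, with even and odd parts $f_+$ and $f_-$. Apply Lemma~\ref{lem:calc}(c) with $C_j=\phi_j\sigma$, $B=P_1$ and the function $f_++if_-$. The result is $f_+(\phi)P_1+f_-(\phi)Q_1$. Take its coordinates and add them.
\end{proof}

\subsection{Localized corrections}

We first obtain full control, by positive words, near any two parameters.

\begin{lemma}\label{lem:local}
Any set $\{x',x''\}\subset K$ has a neighborhood $W$ in $K$ with the following property. For $C$ in any fixed bounded subset of $C^\infty(\R^d,\g)$, there is a positive word $w$ with $|w|\la1$ and $w\simeq e^C$ on $W$.
\end{lemma}

\begin{proof}
\emph{Step 1: times of both signs.} Take $\mathcal E=\{A_0,\dots,A_p\}$. By Lemma~\ref{lem:calc}, every fixed element of the Lie algebra of maps generated by $\mathcal E$ has cost $\la1$. By (ii), it contains maps $D$ and $B$ that at both $x'$ and $x''$ equal $i\diag(\lambda_j)$ and $\sum_jP_j$, respectively. Here the $\lambda_j$ are chosen with zero sum and with the differences $\lambda_j-\lambda_k$, $j\ne k$, all distinct.

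On a small compact neighborhood $W$, conjugate the system by a smooth map $V(x)$ so that $D$ is diagonal and the entries $b_j=B_{j,j+1}$ are real and close to $1$. The lemma is invariant under this conjugation. The operator $f(-i\ad D)$ multiplies each matrix entry by the value of $f$ at the corresponding difference of eigenvalues. Take $f$ equal to $1$, or to $i$, near $\lambda_j-\lambda_{j+1}$, and supported near $\pm(\lambda_j-\lambda_{j+1})$. This shows that $b_jP_j$ and $b_jQ_j$ have cost $\la1$.

For an even $f$ with $f(\lambda)=2/|\lambda|$ near $\pm2$,
\[
f\bigl(-i\ad(b_jP_j)\bigr)(b_jQ_j)=Q_j,
\]
and likewise with $P_j$ and $Q_j$ exchanged. These matrices generate $\g$, so all constants have cost $\la1$. Hence so do the coordinates of the conjugated tuple $\Ad_{V(x)}x$. By \eqref{eq:slice}, $x$ is a smooth function of these coordinates. Lemma~\ref{lem:comp} now shows that $C$ has cost $\la1$.

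\emph{Step 2: removing negative times.} By Step 1, each $\gamma\in\Gamma$ is within $\delta$ on $W$ of a word of length $\delta^{-o(1)}$, as $\delta\to0$. Suppose that we have positive words $R_j$ of length at most $L$, with $L\ge1$, such that
\begin{equation}\label{eq:inv}
\|e^{A_j}R_j-\I\|\le\delta\quad\text{on }W,\qquad j=0,\dots,p .
\end{equation}
Replace each letter $e^{-tA_j}$, $0<t\le1$, by $e^{(1-t)A_j}R_j$. This gives positive words $\hat\gamma=e^{\xi_\gamma}\gamma$ of length at most $\delta^{-o(1)}L$, with $\xi_\gamma:W\to\g$ and $\|\xi_\gamma\|\le\delta^{1-o(1)}$. Given $j$, take $\hat\I=e^{A_j}R_j$.

Consider the directed graph on $\Gamma$ with an edge labelled $\gamma$ from $\gamma'$ to $\gamma'\gamma$, for all $\gamma,\gamma'$. It has an Eulerian circuit that starts with the loop at $\I$. The product of the $\hat\gamma$ along this circuit, from left to right, is
\[
\I+\sum_{\gamma,\gamma'}\Ad_{\gamma'}\xi_\gamma+\mathcal O\bigl(\max_\gamma\|\xi_\gamma\|^2\bigr).
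\]
The sum vanishes by \eqref{eq:twirl}, and the product begins with $e^{A_j}$. So for $\delta$ at most some $\delta_0<1$, we obtain \eqref{eq:inv} with error $\delta^{3/2}$ and length at most $\delta^{-o(1)}L$. The same $\delta_0$ works if $W$ is made smaller.

By compactness of $G^2$, some positive integer power of $e^{A_j}$ is within $\delta_0/2$ of $\I$ at both $x'$ and $x''$. After shrinking $W$, we thus have \eqref{eq:inv} with error $\delta_0$. Iterating gives errors $\delta_l=\delta_0^{(3/2)^l}$ with lengths $\delta_l^{-o(1)}$, because $\prod_{k<l}\delta_k\ge\delta_l^2$. Substituting these inverses into the words of Step 1 proves the lemma.
\end{proof}

The words of Lemma~\ref{lem:local} act in an uncontrolled way outside $W$. The next lemma makes this side effect independent of the operation performed.

\begin{lemma}\label{lem:corr}
Every $x_0\in K$ has an open neighborhood $U\subset\R^d$ such that the conclusion of Lemma~\ref{lem:local} holds on $U\cap K$, and such that the following holds. For each fixed finite set $\mathcal E'\subset C_c^\infty(U,\g)$ there is a positive word $Z$ with $|Z|\la1$ such that
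\begin{enumerate}
\item[(a)] $Z\simeq\I$ on $U\cap K$;
\item[(b)] for every letter $f$ over $\mathcal E'$, some positive word $Z'$ with $|Z'|\la1$ satisfies $Z'\simeq Zf$ on all of $K$.
\end{enumerate}
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:local} to the pairs $\{x_0,x\}$, $x\in K$. Finitely many of the resulting neighborhoods, $W_1,\dots,W_k$, cover $K$. Choose $U$ with $U\cap K\subset\bigcap_lW_l$.

Let $f:K\to G$ equal $\I$ outside $U$. Call $f$ \emph{$l$-available} if there are positive words $Z,Z'$ of length $\la1$ with $Z'\simeq Zf$ on $W_1\cup\dots\cup W_l$. We can multiply both words on the left by a positive word that is $\simeq Z^{-1}$ on $W_1$. So we may assume (a). Then $Z$ commutes, up to $\simeq$, with every map that equals $\I$ outside $U$. Consequently a product of $\la1$ maps that are $l$-available is $l$-available.

We claim that $e^{tC}$ is $l$-available for each fixed $C\in C_c^\infty(U,\g)$, uniformly for $|t|\le1$. For $l=1$ this is Lemma~\ref{lem:local}. Assume the claim for $l-1$. Let $f$ be $(l-1)$-available, with words $Z,Z'$. Let $q=e^B$, where $B$ lies in a fixed bounded subset of $C_c^\infty(U,\g)$. Choose a positive word $h$ with $|h|\la1$ and $h\simeq qZ^{-1}$ on $W_l$. Compare the positive words $ZhZ'$ and $Z'hZ$, up to $\simeq$:
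\begin{itemize}
\item on $(W_1\cup\dots\cup W_{l-1})\setminus U$ they agree, since $Z\simeq Z'$;
\item on $W_l\setminus U$ both equal $Z'$;
\item on $U\cap K$ they equal $Zqf$ and $Zfq$.
\end{itemize}
Hence $f^{-1}q^{-1}fq$ is $l$-available.

Choose $\chi\in C_c^\infty(U)$ equal to $1$ on $\supp C$, and take $f=e^{\chi\log\gamma}$. For $B$ supported in $\supp C$, it follows that
\[
\Phi(B)=\prod_{\gamma\in\Gamma}\gamma^{-1}e^{-B}\gamma e^{B}
\]
is $l$-available. By \eqref{eq:twirl}, the differential of $\Phi:\g\to G$ at $0$ is $|\Gamma|$ times the identity. For a fixed large integer $r$, the inverse function theorem gives $e^{tC/r}=\Phi(B_t)$, where the $B_t$ are supported in $\supp C$ and bounded in $C^\infty$. This proves the claim.

Finally, take a pair of words satisfying (a), with $l=k$, for each map $e^{\pm2^{-j}E}$, where $E\in\mathcal E'$ and $1\le j\le\log^2m$. Let $Z$ be the product of all the first words. To obtain $Ze^{tE}$, replace the first word by the second in the pairs selected by $E$, the sign of $t$ and the binary digits of $|t|$.
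\end{proof}

\subsection{The cost of large powers}

From now on, cost is measured on $K$. The alphabet $\mathcal E$ consists of the $A_j$, the constants $\log\gamma$, and the maps $S$ and $x_aS$, where $S$ runs through a basis of $\g$ and $x_1,\dots,x_d$ are the coordinates. Lemma~\ref{lem:comp} applies to this alphabet.

For $b\ge1$, call a smooth map $C$ on $\R^d$ \emph{$b$-moderate} if $\|C\|=\mathcal O(m^b)$ and $\|\partial^\beta C\|=\mathcal O(m^{b|\beta|})$ for every fixed multi-index $\beta\neq0$. We show that over a long time, the cost of the evolution generated by such a map is controlled by its first derivatives alone. In the next two lemmas $\ell\ge1$.

\begin{lemma}\label{lem:scalar}
For every $b$ there is $b'$ with the following properties.
\begin{enumerate}
\item[(a)] Every $b$-moderate $C:\R^d\to\g$ has cost $\la m^{b'}$.
\item[(b)] Let $\phi$ be real and $b$-moderate, with $\|\nabla\phi\|\la\ell$, and let $t\ge0$. Then $\cos t\phi$ and $\sin t\phi$ have cost $\la t\ell+m^{b'}$. So does $e^{t\phi S}$, for each fixed $S\in\g$ with $e^{2\pi S}=\I$.
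\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:rot}, $\cos(\xi\cdot x)$ and $\sin(\xi\cdot x)$ have cost $\la1+|\xi|$. For (a), multiply $C$ by a fixed cutoff equal to $1$ on $K$ and expand it in a Fourier series on a fixed cube. Truncate at $|\xi|\le m^{b+1}$ and apply Lemma~\ref{lem:calc}(b).

For (b), put $\rho=m^{-2b}$. If $\Pi$ is a fixed smooth function that is $2$-periodic in each variable, then $\Pi(x/\rho)$ has cost $\la1/\rho$, by Lemma~\ref{lem:comp}. For $e\in\{0,1\}^d$, the \emph{cubes of color $e$} are the cubes of half-side $2\rho/3$ centered at the points of $\rho(e+2\mathbb Z^d)$. They are mutually separated. Choose a partition of unity $\sum_e\Pi_e(x/\rho)=1$, with fixed periodic functions, whose $e$th term is supported in the cubes of color $e$. By Lemma~\ref{lem:comp}, it suffices to find, for each color, functions of the stated cost that are $\simeq\cos t\phi$ and $\simeq\sin t\phi$ on the cubes of that color.

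Fix a color and an integer $r$. On the cube with center $y$, Taylor's formula gives
\[
t\phi(x)=\sum_{|\beta|\le r}a_{y,\beta}\,M_\beta(x/\rho)+\mathcal O\bigl(t\,m^{-b(r+1)}\bigr)\pmod{2\pi}.
\]
Here $M_\beta$ is a fixed smooth periodic function with $M_\beta(x/\rho)=((x-y)/\rho)^\beta$ on every such cube. We may take $|a_{y,0}|\le\pi$. We have $|a_{y,\beta}|\la t\rho\ell$ for $|\beta|=1$, and $a_{y,\beta}=\mathcal O(t\rho)$ for $|\beta|\ge2$. So all the coefficients are bounded by a number $a\la1+t\rho\ell$, and we can write
\[
a_{y,\beta}\simeq a\sum_{1\le j\le\log^2m}s_{y,\beta,j}\,2^{-j},\qquad s_{y,\beta,j}=\pm1 .
\]

Let $q_{\beta,j}$ be a $2b$-moderate function that equals $1$ on the cubes with $s_{y,\beta,j}=-1$ and vanishes on the other cubes of this color. A sum of rescaled bump functions will do. Set
\[
Y=\prod_{\beta,j}e^{\pi q_{\beta,j}P_1/2}\,\exp\bigl(a2^{-j}M_\beta(x/\rho)\sigma\bigr)\,e^{-\pi q_{\beta,j}P_1/2}.
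\]
There are $\la1$ factors. By (a), applied with $2b$, the cost of $Y$ is $\la t\ell+m^{b'}$ for some $b'$ independent of $r$. By \eqref{eq:rot}, on the cubes of this color $\Ad_YP_1$ equals $\cos(t\phi)P_1+\sin(t\phi)Q_1$, up to the errors above. Since $r$ is arbitrary, this proves the first assertion of (b).

The loop $y\mapsto e^{yS}$, $y\in\R/2\pi\mathbb Z$, is null-homotopic in $G$. It is therefore a finite product of maps $\exp f(\cos y,\sin y)$ with $f\in C_c^\infty(\R^2,\g)$. Lemma~\ref{lem:comp} gives the last assertion.
\end{proof}

\begin{lemma}\label{lem:ham}
For every $b$ there is $b''$ such that the following holds. If $C:\R^d\to\g$ is $b$-moderate, $\|\nabla C\|\la\ell$ and $N\ge m^{b''}$, then $e^{NC}$ has cost $\la N\ell$.
\end{lemma}

\begin{proof}
We prove this for maps with values in a diagonal block $\su(k)\subset\g$, by induction on $k$ and for all $b$ at once. The case $k=1$ is trivial. Let $k\ge2$, and let $Y_a$ denote linear coordinates of $Y\in\su(k)$.

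A nonzero element of $\su(k)$ has at least two distinct eigenvalues. Near each point of the unit sphere, $Y$ can therefore be smoothly conjugated into two proper diagonal blocks. A partition of unity on the sphere and a cutoff at the origin give a fixed finite decomposition
\begin{equation}\label{eq:dec}
Y=h(Y)+\sum_l\Ad\bigl(V_le^{\Xi_l(Y)}\bigr)\Psi_l(Y)
\end{equation}
with the following properties.
\begin{itemize}
\item Every term is a real multiple of $Y$, and the $V_l\in\mathrm{SU}(k)$ are constant.
\item $h$ is smooth and supported in $\{\max_a|Y_a|\le1/2\}$.
\item $\Xi_l$ and $\Psi_l$ are smooth maps of $\su(k)$ to itself. Outside a ball they are homogeneous of degrees $0$ and $1$.
\item $\Psi_l(Y)$ is block diagonal, with two blocks of fixed sizes $k_1,k_2<k$ that may depend on $l$.
\end{itemize}
Let $\Lambda=m^{b'}$, with $b'$ from Lemma~\ref{lem:scalar}, and put $Y=\Lambda C$ in \eqref{eq:dec}. The terms commute. It suffices to treat the exponential of $N/\Lambda$ times each term.

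\emph{The terms in the sum.} The maps $\Xi_l(\Lambda C)$ and $\Lambda^{-1}\Psi_l(\Lambda C)$ are moderate, with an exponent determined by $b$. The second has gradient $\la\ell$. It is the sum of three commuting parts: one in $\su(k_1)$, one in $\su(k_2)$, and one of the form $\phi S$ with $S=i\diag(k_2\I_{k_1},-k_1\I_{k_2})$. We use the induction hypothesis for the first two and Lemma~\ref{lem:scalar}(b) for the third. The conjugation is performed only once, and by Lemma~\ref{lem:scalar}(a) its cost is a power of $m$ independent of $N$. The total is $\la N\ell$ if $b''$ is large.

\emph{The term $h$.} It suffices to show that $h(\Lambda C)$ has cost $\la\Lambda\ell$. Choose $J=\mathcal O(\log m)$ with $2^J\ge\Lambda\max_a\|C_a\|$, and put
\[
\phi_a=\sum_{j=0}^J\bigl(1-\cos(2^{-j}\Lambda C_a)\bigr).
\]
This function has norm $\la1$, and by Lemma~\ref{lem:scalar} it has cost $\la\Lambda\ell$. If $|\Lambda C_a|\le1/2$, then $\phi_a\le1/6$. If $|\Lambda C_a|\ge1$, one of the arguments has modulus in $[1,2]$, so $\phi_a\ge1-\cos1>2/5$.

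Take $f\in C_c^\infty(\R)$ equal to $1$ on $[0,1/6]$ and to $0$ on $[2/5,\infty)$. Let $\tilde h$ be the $2\pi$-periodization of $h$ in each coordinate. Then
\[
h(\Lambda C)=\tilde h(\Lambda C)\prod_af(\phi_a).
\]
The right side is a fixed smooth function of the $\phi_a$, $\cos\Lambda C_a$ and $\sin\Lambda C_a$, which can be taken with compact support. Lemma~\ref{lem:comp} finishes the proof.
\end{proof}

The side effects that we must cancel need not have a continuous logarithm. We will join them to $\I$ by a homotopy and apply Lemma~\ref{lem:ham} along it. The resulting cost is the length of the homotopy times its Lipschitz constant in $x$, and this product must be much smaller than $m$.

\begin{lemma}\label{lem:homotopy}
Let $z$ be a positive word with $|z|\la1$. There are $\gamma_1,\dots,\gamma_m\in\Gamma$ such that $g=z\gamma_m\cdots z\gamma_1:\R^d\to G$ is joined to $\I$ by a homotopy with the following properties. It is $1$-Lipschitz in its parameter, which ranges over an interval of length $\la m^{1/12}$. Its Lipschitz constant in $x$ is $\la m^{5/6}$.
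\end{lemma}

\begin{proof}
All maps in this proof are independent of $x$ outside a fixed cube, so nets of polynomially many points suffice for the union bounds.

\emph{Step 1: random decoupling.} For $s\in[0,1]$, let $z_s$ be the word $z$ with all its times multiplied by $s$. Choose the $\gamma_j$ independently and uniformly, and put $g_j=z_s\gamma_jg_{j-1}$, $g_0=\I$. For any first partial derivative $\partial$ in $(x,s)$,
\[
g_m^{-1}\partial g_m=\sum_{j=1}^m\Ad(g_{j-1}^{-1})\Ad(\gamma_j^{-1})\bigl(z_s^{-1}\partial z_s\bigr).
\]
By \eqref{eq:twirl}, the terms are martingale differences, and they have norm $\la1$. Azuma's inequality bounds the sum by $m^{1/2+o(1)}$, except with probability $\mathcal O(e^{-(\log m)^2/2})$. Second derivatives of $g_m$ are $\la m^2$. A union bound over a net of mesh $m^{-2}$ gives a choice of the $\gamma_j$ for which the bound holds everywhere.

After rescaling $s$, we have a homotopy $h(x,s)$, $0\le s\le L$, from a constant map to $g$. Here $L\la m^{1/2}$ is an integer, $\|\partial_sh\|\le1$ and $\|\nabla_xh\|\la m^{1/2}$. The product of length and Lipschitz constant is still of order $m$. The remaining steps reduce it.

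\emph{Step 2: a collapsing map.} Put $R=m^{1/4}$, $\eta=m^{-1/6}$ and $D=\dim G$. Fix a bi-Lipschitz triangulation of $G$. In its barycentric subdivision, let $\Sigma$ be the subcomplex spanned by the barycenters of simplices of dimension at least $3$. It has dimension $D-3$. The other vertices span the original $2$-skeleton.

Write barycentric coordinates as $(a,b)$, with $a$ on the vertices of $\Sigma$, and let $\lambda$ be the sum of the coordinates $b$. The function $\lambda:G\to[0,1]$ is Lipschitz, and $\{\lambda\le r\}$ lies within $\mathcal O(r)$ of $\Sigma$. Hence, for every ball $\mathcal B$ of radius $r'\ge r$,
\begin{equation}\label{eq:vol}
\operatorname{vol}\bigl(\{\lambda\le r\}\cap\mathcal B\bigr)=\mathcal O\bigl(r^3(r')^{D-3}\bigr).
\end{equation}
With $\mu=\min(1,R\lambda)$, the map
\[
(a,b)\mapsto\Bigl(\frac{1-\mu}{1-\lambda}\,a,\ \frac\mu\lambda\,b\Bigr),
\]
extended by continuity, is $\mathcal O(R)$-Lipschitz and sends $\{\lambda\ge1/R\}$ into the $2$-skeleton. Since $\pi_1(G)=\pi_2(G)=0$, there is a fixed smooth self-map of $G$, homotopic to the identity, that sends the $2$-skeleton to $\I$. Let $\kappa$ be the composition of these two maps. Then $\kappa=\I$ on $\{\lambda\ge1/R\}$. Using linear interpolation in each simplex, we join $\kappa$ to the identity by a homotopy of length $\mathcal O(1)$ through $\mathcal O(R)$-Lipschitz maps.

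\emph{Step 3: a random translation.} Let $c_1(s)$ interpolate, along shortest geodesics, independent Haar-distributed points placed at integer $s$. Let $c_2(s)=e^{\eta\xi(s)}$, where $\xi$ interpolates linearly independent uniform points of the unit ball of $\g$ placed at $s\in\eta\mathbb Z$. The two paths are independent and have speed $\mathcal O(1)$. For every $s$, the point $c_1(s)$ is Haar distributed, and $c_2(s)$ has density $\mathcal O(\eta^{-D})$ on a ball of radius $\mathcal O(\eta)$. Put $k(x,s)=c_1(s)c_2(s)h(x,s)$.

Fix $x$, and call an interval \emph{active} if $\lambda(k(x,s))\le3/R$ somewhere in it. Sample $s$ with step $1/R$ and use \eqref{eq:vol}.
\begin{itemize}
\item Given $c_2$, an interval $[j,j+1]$ is active with probability $\mathcal O(R^{-2})=\mathcal O(m^{-1/2})$.
\item Given $c_1$, an interval $[j\eta,(j+1)\eta]$ is active with probability $\mathcal O((R\eta)^{-2})=\mathcal O(\eta)$.
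\end{itemize}
In each case the events with $j$ of the same parity are conditionally independent. By Chernoff's bound, a sum of independent Bernoulli variables with mean $M$ exceeds $6M+\log^2m$ with probability at most $2^{-\log^2m}$. So, except with probability smaller than any power of $m$, there are $\la1$ active unit intervals, and each contains $\la1$ active intervals of length $\eta$. A union bound over a net of mesh $1/m$ gives a choice of $c_1,c_2$ such that
\begin{equation}\label{eq:time}
\bigl|\{s\in[0,L]:\lambda(k(x,s))\le2/R\}\bigr|\la\eta\qquad\text{for all }x .
\end{equation}

\emph{Step 4: reparametrization.} Let $\psi=\min(1,\max(0,2-R\lambda))$ and
\[
\tau(x,s)=\int_0^s\psi(k(x,s'))\,ds' .
\]
The integrand is supported on the set in \eqref{eq:time}, and its Lipschitz constant in $x$ is $\la Rm^{1/2}$. Thus $\tau\la\eta$, and $\tau$ has Lipschitz constant $\la R\eta m^{1/2}$ in $x$. The path $s\mapsto\kappa(k(x,s))$ is stationary where $\lambda>1/R$, so
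\[
\|\kappa(k(x,s))-\kappa(k(x,s'))\|\le\mathcal O(R)\,|\tau(x,s)-\tau(x,s')| .
\]
We can therefore define $\tilde k$ by $\tilde k(x,\tau(x,s))=\kappa(k(x,s))$. We extend it as a constant in $\tau$ from $\tau(x,L)$ up to $\max_y\tau(y,L)$. It is $\mathcal O(R)$-Lipschitz in $\tau$, so its length is $\la R\eta=m^{1/12}$.

Given $x,x'$ and a value $\tau_0$, choose $s$ with $\tau(x,s)=\tau_0$, or $s=L$ if there is none. Then
\[
\|\tilde k(x,\tau_0)-\tilde k(x',\tau_0)\|\le\|\kappa(k(x,s))-\kappa(k(x',s))\|+\mathcal O(R)\,|\tau(x,s)-\tau(x',s)| .
\]
Hence the Lipschitz constant of $\tilde k$ in $x$ is $\la Rm^{1/2}+R^2\eta m^{1/2}\la m^{5/6}$.

The homotopy $\tilde k$ joins a constant map to $\kappa(cg)$, where $c=c_1(L)c_2(L)$. It remains to join that constant to $\I$, to deform $\kappa$ to the identity, and to join $c$ to $\I$. These deformations have length $\mathcal O(1)$ and Lipschitz constant $\la m^{3/4}$ in $x$.
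\end{proof}

\begin{lemma}\label{lem:power}
There is an integer $b$, depending only on $n$ and $d$, such that for $g$ as in Lemma~\ref{lem:homotopy} and $N=m^b$, the map $g^N$ has cost $\la m^{11/12}N$.
\end{lemma}

\begin{proof}
Sample the homotopy with step $1/\log m$. Mollify each intermediate map at scale $1/m$ and project it back to $G$. The map $g$ itself is $2$-moderate, being a product of $\la m$ smooth letters. We obtain a chain of $\la m^{1/12}$ maps from $\I$ to $g$. They are $2$-moderate, they have gradient $\la m^{5/6}$, and consecutive ones are at distance $o(1)$. It suffices to prove that $y^{-N}(y')^N$ has cost $\la m^{5/6}N$ for consecutive maps $y,y'$.

By choosing branches of the logarithm, cover $G$ by a fixed finite family of open sets $O_1,\dots,O_r$ such that $Y=\zeta_le^{L_l(Y)}$ on $O_l$. Here $\zeta_l$ is a constant scalar and $L_l:G\to\g$ is smooth. Let $(\rho_l)$ be a subordinate smooth partition of unity. Write $y'=ye^\xi$ with $\xi$ small, and put
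\[
y_l=y\exp\Bigl(\sum_{j\le l}\rho_j(y)\,\xi\Bigr),\qquad y_0=y,\quad y_r=y' .
\]
For large $m$, at each point either $y_{l-1}=y_l$ or both lie in $O_l$. In both cases
\[
y_{l-1}^{-N}\,y_l^N=e^{-NL_l(y_{l-1})}\,e^{NL_l(y_l)} .
\]
The maps $L_l(y_{l-1})$ and $L_l(y_l)$ are $2$-moderate, with gradient $\la m^{5/6}$. Apply Lemma~\ref{lem:ham} and multiply over $l$.
\end{proof}

\subsection{Control design}

Cover $K$ by open sets $U_1,\dots,U_r$ given by Lemma~\ref{lem:corr}. Choose $\rho_\alpha\in C_c^\infty(U_\alpha)$ with sum $1$ on $K$, and $\chi_\alpha\in C_c^\infty(U_\alpha)$ equal to $1$ on $\supp\rho_\alpha$. Put $s_\alpha=\rho_1+\dots+\rho_\alpha$, $s_0=0$, and
\[
\mathcal E_\alpha=\bigl\{\phi\Ad_\gamma E:\ E\in\mathcal E,\ \gamma\in\Gamma,\ \phi\in\{\chi_\alpha,\chi_\alpha s_{\alpha-1},\chi_\alpha s_\alpha\}\bigr\}.
\]
Let $Z_\alpha$ be the positive word that Lemma~\ref{lem:corr} provides for $\mathcal E_\alpha$. The last lemma distributes a global correction among the sets $U_\alpha$.

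\begin{lemma}\label{lem:frag}
Let $f,Y_1,\dots,Y_r$ be words over $\mathcal E$. There are words $w_\alpha$ over $\mathcal E_\alpha$ such that
\[
Y_r\cdots Y_1f=(Y_rw_r)\cdots(Y_1w_1)\ \text{ on }K,\qquad |w_\alpha|\le2|f|+2\sum_{\beta<\alpha}|Y_\beta| .
\]
\end{lemma}

\begin{proof}
For a word $w$ and a real function $\phi$, let $w[\phi]$ be obtained by replacing each letter $e^{tE}$ with $e^{t\phi E}$. Put
\[
v_\alpha=f[s_\alpha]\,f[s_{\alpha-1}]^{-1}=f[\chi_\alpha s_\alpha]\,f[\chi_\alpha s_{\alpha-1}]^{-1}.
\]
The two expressions agree on $\supp\rho_\alpha$, and both equal $\I$ elsewhere. On $K$ we have $f=v_r\cdots v_1$. With $B_\alpha=Y_{\alpha-1}\cdots Y_1$, set
\[
w_\alpha=B_\alpha[\chi_\alpha]\,v_\alpha\,B_\alpha[\chi_\alpha]^{-1}=B_\alpha v_\alpha B_\alpha^{-1}.
\]
Then $Y_\alpha w_\alpha=B_{\alpha+1}v_\alpha B_\alpha^{-1}$, and the product telescopes.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
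Assume (i). A null-homotopic map can take any prescribed values at two given points. So the propagators at $\theta$ are dense in $G$, and those at $(\theta,\theta')$ are dense in $G^2$. The Lie algebras in (ii) are invariant under conjugation by these propagators, and hence are ideals. The first is nonzero, so it is $\g$. The second projects onto both factors, so it is $\g\oplus\g$.

Now assume (ii). Let $\mathcal S$ be the class of maps that are $\simeq$ on $K$ to a positive word whose length is bounded by a power of $m$. A null-homotopic target is a finite product of exponentials of continuous maps into $\g$, and these can be approximated by polynomials. It therefore suffices to prove $F\in\mathcal S$ when $F$ is a fixed product of exponentials of smooth maps. By Lemma~\ref{lem:comp}, $F\simeq\hat F$ for a word $\hat F$ over $\mathcal E$ with $|\hat F|\la1$.

\emph{Step 1: constant pulses with a common side effect.} If $w=f_k\cdots f_1$ is a word over $\mathcal E_\alpha$, then Lemma~\ref{lem:corr} gives
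\[
Z_\alpha^kw\simeq(Z_\alpha f_k)\cdots(Z_\alpha f_1)\in\mathcal S .
\]
Shorter words can be padded with trivial letters. Choose successively integers $k_\alpha\la1$ with $k_\alpha\ge2+2\sum_{\beta<\alpha}k_\beta|Z_\beta|$, and put $Z=Z_r^{k_r}\cdots Z_1^{k_1}$. Lemma~\ref{lem:frag}, with $Y_\alpha=Z_\alpha^{k_\alpha}$ and $f=\gamma$, shows that $Z\gamma\in\mathcal S$ for every $\gamma\in\Gamma$.

Choose a positive word $h_\alpha$ with $|h_\alpha|\la1$ and $h_\alpha Z\simeq\I$ on $U_\alpha\cap K$. The positive word $z_\alpha=Z_\alpha h_\alpha Z$ has length $\la1$, and $z_\alpha\simeq\I$ on $U_\alpha\cap K$. For every letter $f$ over $\mathcal E_\alpha$ and every $\gamma\in\Gamma$,
\begin{equation}\label{eq:block}
fz_\alpha\gamma\simeq(Z_\alpha f)\,h_\alpha\,(Z\gamma)\in\mathcal S .
\end{equation}

\emph{Step 2: a sequence with room for $mN$ corrections.} Apply Lemmas~\ref{lem:homotopy} and~\ref{lem:power} to $z_\alpha$. We obtain $g_\alpha=z_\alpha\gamma_m\cdots z_\alpha\gamma_1$ and a word $Y_\alpha$ over $\mathcal E$ with
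\[
Y_\alpha\simeq g_\alpha^N,\qquad |Y_\alpha|\la m^{11/12}N .
\]
Extend the sequence $(\gamma_j)$ periodically and put $\pi_j=\gamma_j\cdots\gamma_1$. Let $w=f_{mN}\cdots f_1$ be any word over $\mathcal E_\alpha$. Each $f_j'=\pi_jf_j\pi_j^{-1}$ is again a letter over $\mathcal E_\alpha$, and
\[
(f_{mN}'z_\alpha\gamma_{mN})\cdots(f_1'z_\alpha\gamma_1)\simeq g_\alpha^Nw\quad\text{on }K .
\]
Indeed, outside $U_\alpha$ both sides equal $g_\alpha^N$, and on $U_\alpha\cap K$ both are $\simeq\pi_{mN}w$. By \eqref{eq:block},
\begin{equation}\label{eq:room}
Y_\alpha w\in\mathcal S\quad\text{for every word $w$ over $\mathcal E_\alpha$ with }|w|\le mN .
\end{equation}

\emph{Step 3: cancellation.} Apply Lemma~\ref{lem:frag} to these $Y_\alpha$ and to $f=(Y_r\cdots Y_1)^{-1}\hat F$. It gives
\[
\hat F=(Y_rw_r)\cdots(Y_1w_1),\qquad |w_\alpha|\la m^{11/12}N .
\]
For large $m$ we have $|w_\alpha|\le mN$, so \eqref{eq:room} yields $F\in\mathcal S$. This proves (i), with positive words only.

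Finally, $iH_0$ is a linear combination of the $A_j$. In the smooth model, $e^{iH_0}$ is therefore the exponential of a smooth map, and it belongs to $\mathcal S$. Its approximations have duration bounded by a fixed power of $m$ and error $\mathcal O(m^{-k})$ for every $k$. This gives the time bound.
\end{proof}

\section{EXAMPLES}\label{sec:ex}

In the following examples $\mathcal U=[-\delta,\delta]^p$, where $\delta>0$ is arbitrary. Condition (ii) is checked by Remark~\ref{rem:goursat}.

In the first example the drift is completely unknown. Let $iH_1,\dots,iH_p$ be fixed generators of $\su(n)$, and consider
\begin{equation}\label{eq:ex}
i\dot X=\Bigl(H_0+\omega\sum_{j=1}^pu_jH_j\Bigr)X,\qquad \|H_0\|\le M,\quad \omega\in[a,b]\subset(0,\infty).
\end{equation}
The parameter $(H_0,\omega)$ has $n^2$ real components and ranges over a convex set. Automorphisms of $\g$ preserve the norm, so one that relates two members forces $\omega=\omega'$. It then fixes the generators and is the identity. Thus every continuous target is approximately reachable. In particular, any gate can be approximated simultaneously for all drifts of norm at most $M$, including degenerate ones, however small $\delta/M$ is. For $n=2$, $H_1=\sigma_x$ and $H_2=\sigma_y$, this is the system of \cite{LC} in an unknown static field.

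The second example shows that the homotopy condition matters. Take $n=2$ in \eqref{eq:ex}, and restrict $(H_0,\omega)$ to a three-dimensional sphere in the parameter set. Condition (ii) still holds. A continuous target $S^3\to\mathrm{SU}(2)$ is approximately reachable if and only if its degree is zero.

The third example has a scalar control. Let $H_0=\diag(\lambda_1,\dots,\lambda_n)$ be traceless and let $iH_1=\sum_jb_jQ_j$. Suppose that $(\lambda,b)$ ranges over a compact convex set on which
\[
b_j>0,\qquad 0<\lambda_2-\lambda_1<\dots<\lambda_n-\lambda_{n-1}.
\]
Real polynomials in $\ad(iH_0)$, applied to $iH_1$, give every $P_j$ and $Q_j$. So each member generates $\g$. A unitary conjugation between two members preserves $\lambda$, is therefore diagonal, and hence preserves $b$. For $n\ge3$ an outer automorphism reverses the order of the gaps, which is excluded, and for $n=2$ there is none. Every continuous target depending on these $2n-2$ parameters is therefore approximately reachable.

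\section{CONCLUSION}

For a compact, continuously parametrized ensemble on $\mathrm{SU}(n)$ whose control set does not lie in an affine hyperplane, all null-homotopic targets are approximately reachable exactly when single members and pairs are controllable. The drift, the bound on the controls, level crossings and the number of parameters add no further obstruction. The result is an existence theorem: its controls involve random choices and large constants, and they are not intended as practical pulses. We have not determined the optimal control time, nor the closure of the reachable set when condition (ii) fails.

\end{document}
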